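# Bounding the error of the Kalman consensus traffic filter without a residence time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Work bounded the mean error of their *distributed local Kalman consensus filter* (DLKCF) on a road section that switches between observable and unobservable traffic modes. Their result requires a minimum residence time in the observable modes, and both that time and the bound depend on covariances that can be arbitrarily large. We remove the residence time. We assume physical true densities, sensors at both ends of the section, bounded nondegenerate noise models, a bounded consensus term, and a condition on the estimated shock cell that is weaker than one used in their proofs. For every switching sequence and bounded noise, the time average of the squared error is then bounded by a constant independent of the sequence. Under noise of bounded second moment, the same holds for the squared mean error. The bound holds at each instant if the unobservable intervals have bounded length. With boundary sensors only, a fixed residence time of $n-2$ steps on a section of $n$ cells gives a uniform bound outside the $n-3$ instants following each unobservable interval. During those instants the error can be of order $\sqrt T$, where $T$ is the length of the interval, so the time average cannot in general be replaced by a supremum.

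## I. Introduction

Kalman filters for freeway traffic are hard to analyze for three reasons: (*i*) a section that contains a shock is neither observable nor detectable from its boundary sensors; (*ii*) the filter must guess the position of the shock, and so generally runs the wrong model; and (*iii*) the traffic, not the designer, decides how long a section stays observable. This article proves error bounds that allow for all three.

The classical stability theory of the time-varying Kalman filter assumes uniform observability [1] or uniform detectability [2]. For possibly undetectable systems, Costa and Astolfi [3] characterize the absence of exponential divergence, which does not imply a bounded error. Rawlings, Quah and Müller [4] characterize asymptotic stability for time-invariant systems, and observe that it need not give robustness to bounded disturbances.

In traffic estimation, the *switching mode model* (SMM) [5] writes the *cell transmission model* (CTM) [6] as a switched affine system. Sun and Work [7] combine the SMM with the consensus filter of [8] to obtain the DLKCF, and in [9] they treat unobservable sections with junctions. The robust observer of [10] uses a fixed gain obtained from an optimization problem. The recent distributed filter of [11] projects its estimates onto the physical domain, and its mean-square stability theorem assumes collective observability and small errors.

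The closest result is [7, Proposition 4.11]. It bounds the mean error of the DLKCF provided that each observable interval exceeds a residence time computed online. The residence time and the bound are functions of the covariances at the switching instants, which are not bounded a priori.

Our main contribution is a bound for the same filter with no condition on the switching times. Under assumptions (*i*)–(*iv*) of Section III we prove three results.

1. For every switching sequence, the squared error is at most a fading sum of squared disturbances multiplied by a weight whose time average is bounded by a constant (Theorem 4.6). The weight itself is bounded if the unobservable intervals have bounded length, even when single observable steps separate them (Corollary 4.7).
2. With boundary sensors only, a residence time of $n-2$ steps gives a bound independent of the covariances and of the lengths of the unobservable intervals, apart from a short transient (Theorem 4.8).
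3. The transient cannot be avoided, and our bound on it has the right order in the length of the interval (Section V).

The bounds hold on each sample path, so the modes may depend on the data. The first result also allows interior sensors, which the analysis of unobservable modes in [7] does not cover.

From [7] we take the idea that the flow-density relationship pushes unphysical estimates back. The new ingredients are that the covariance has at most one large eigenvalue under any switching, and that each large Kalman gain uses up covariance which can be rebuilt only at a bounded rate.

## II. Scalar traffic models

### A. Cell transmission model

Consider a section of $n\ge3$ cells with densities $\rho^1,\dots,\rho^n$. Cells $2,\dots,n-1$ are *interior*, and $m=n-2$ is their number. Let $\varrho_{\rm c}$ and $\varrho_{\rm m}$ be the critical and maximum densities. Let $a,b\in(0,1)$ be the freeflow speed and the congestion wave speed in cells per step, so that $a\varrho_{\rm c}=b(\varrho_{\rm m}-\varrho_{\rm c})$. Put $\theta=\min\{a,b,1-a,1-b\}$.

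The CTM updates an interior cell to $\mathfrak g(\rho^{l-1},\rho^l,\rho^{l+1})$, where
$$
\mathfrak g(x,y,z)=y+\mathfrak f(x,y)-\mathfrak f(y,z),\qquad \mathfrak f(x,y)=\min\{ax,\ b(\varrho_{\rm m}-y),\ a\varrho_{\rm c}\}. \tag{1}
$$
This is a monotone scheme: $\mathfrak g$ is nondecreasing in each argument on $\mathbb R^3$. For $x$ and $z$ this is immediate. As for $y$, only $\mathfrak f(y,z)$ varies when $y\le\varrho_{\rm c}$, and only $\mathfrak f(x,y)$ varies when $y\ge\varrho_{\rm c}$, with Lipschitz constants $a$ and $b$. Moreover,
$$
\mathfrak g=(1-a)y+ax\ \text{ on }(-\infty,0]^3,\qquad \mathfrak g=(1-b)y+bz\ \text{ on }[\varrho_{\rm m},\infty)^3. \tag{2}
$$

### B. Switching mode model

Each mode of the SMM is an affine map $\rho\mapsto A\rho+\psi$, determined by a labeling of the cells.

- In FF all cells are freeflow cells, and in CC all are congested.
- In CF the cells $1,\dots,s$ are congested and the others are freeflow cells, where $1\le s<n$.
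- In FC there is a *shock cell* $c\in\{1,\dots,n\}$. The cells $l<c$ are freeflow cells and the cells $l>c$ are congested. This covers the modes FC1 ($c=s+1$) and FC2 ($c=s$) of [7].

Let $e_l$ denote the unit vectors, with $e_0=e_{n+1}=0$. Column $l$ of $A$ is
$$
(1-a)e_l+ae_{l+1},\qquad (1-b)e_l+be_{l-1},\qquad\text{or}\qquad e_l
$$
for a freeflow, congested or shock cell, respectively. There are two modifications: row $1$ is replaced by $e_1^T$ in FF and FC, and row $n$ is replaced by $e_n^T$ in CC and FC. In all cases $\|A\|\le3$, where $\|\cdot\|$ is the 2-norm.

The offset is $\psi=\varrho_{\rm c}(be_s+ae_{s+1})$ in CF, $\psi=-b\varrho_{\rm m}e_c$ in FC with interior $c$, and zero otherwise. The FC modes are called *unobservable* and the others *observable*.

## III. The distributed local Kalman consensus filter

The freeway is covered by overlapping sections, each with its own agent. Our results hold for each section separately, so we omit the section index. The agent receives $z_k=H_k\rho_k+v_k$. Step $k\ge0$ consists of a correction,
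$$
\begin{aligned}
&\nu_k=z_k-H_k\rho_{k|k-1},\qquad S_k=R_k+H_kP_kH_k^T,\qquad K_k=P_kH_k^TS_k^{-1},\\
&\rho_{k|k}=\rho_{k|k-1}+K_k\nu_k+u_k,\qquad \Gamma_k=P_k-K_kS_kK_k^T,
\end{aligned}\tag{3}
$$
followed by a prediction in a mode chosen by the agent,
$$
\rho_{k+1|k}=A_k\rho_{k|k}+\psi_k,\qquad P_{k+1}=A_k\Gamma_kA_k^T+Q_k. \tag{4}
$$
Here $u_k$ is the consensus term, a weighted sum of disagreements with the neighboring agents. A step is observable or unobservable according to the mode used in (4). An *unobservable interval* $[k_0,k_1)$ is a maximal run of unobservable steps, and may be infinite.

We assume the following throughout.

(*i*) The true state satisfies $\rho_k\in[0,\varrho_{\rm m}]^n$.

(*ii*) The rows of $H_k$ are distinct unit vectors that include $e_1^T$ and $e_n^T$. For positive constants, $q_1I\le P_0,Q_k\le q_2I$ and $r_1I\le R_k\le r_2I$.

(*iii*) The consensus term satisfies $\|u_k\|\le\hat c$.

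(*iv*) If step $k$ uses an interior shock cell $c$, then either $\rho^c_{k|k}\in[0,\varrho_{\rm m}]$, or the prediction $\rho^c_{k+1|k}$ equals the CTM value $\mathfrak g(\rho_{k|k}^{c-1},\rho_{k|k}^c,\rho_{k|k}^{c+1})$.

We write $H_{\rm b}=(e_1\ e_n)^T$ for the output matrix of the two boundary sensors.

**Remark 3.1.** Conditions (*i*)–(*iii*) are used in [7]. We do not need its further restriction on the consensus gain, nor that consensus be turned off in unobservable modes. Condition (*iv*) is not listed in [7]. However, the proofs of its Propositions 4.7 and 4.8 compute the prediction of every interior cell from (1), which implies the second alternative in (*iv*). An agent can always meet (*iv*), by placing the shock in a cell whose estimate is physical, or in a boundary cell if there is no such cell. Example 5.2 shows that (*iv*) cannot simply be dropped.

Define the errors $\zeta_k=\rho_{k|k-1}-\rho_k$ and $\eta_k=\rho_{k|k}-\rho_k$, and the model residual $d_k=A_k\rho_k+\psi_k-\rho_{k+1}$. Then
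$$
\nu_k=v_k-H_k\zeta_k,\qquad \eta_k=\zeta_k+K_k\nu_k+u_k,\qquad \zeta_{k+1}=A_k\eta_k+d_k. \tag{5}
$$
The residual contains both the process noise and the effect of a wrong mode. By (*i*), its entries are at most $2\varrho_{\rm m}$ in absolute value. Let $\chi_k=1$ if step $k$ uses an interior shock cell, and $\chi_k=0$ otherwise. We measure the disturbances by
$$
\delta_k^2=\|d_k\|^2+\|v_k\|^2+\|u_k\|^2+\varrho_{\rm m}^2\chi_k+\|\zeta_0\|^2\,1_{\{k=0\}},\qquad E_k=\sum_{j=0}^k\lambda^{k-j}\delta_j^2.
$$
The analysis is deterministic. It applies to each sample path. For a fixed mode sequence it also applies to the mean estimates studied in [7], since they obey (3)–(4).

The symbols $C\ge1$ and $\lambda\in[\frac12,1)$ denote constants that depend only on $n,a,b,q_1,q_2,r_1,r_2$. Both may be increased from line to line.

## IV. Stability and performance analysis under arbitrary switching

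### A. Structure of the error covariance

Let $\Pi\in\mathbb R^{m\times n}$ select the interior cells. Put $B_k=\Pi A_k\Pi^T$ and $B_{k,j}=B_{k-1}\cdots B_j$, with $B_{k,k}=I$. These matrices are nonnegative, with column sums at most one. Let $\tilde B_k$ be $B_k$ with the diagonal entry of the interior shock cell, if there is one, lowered from $1$ to $1-\theta$. Define $\tilde B_{k,j}$ accordingly.

Fix any probability vector $p_0\in\mathbb R^m$, let $\mathbf 1$ be the vector of ones, and set
$$
\alpha_k=\mathbf 1^TB_kp_k\in[\theta,1],\qquad p_{k+1}=B_kp_k/\alpha_k,\qquad M_k=I-p_k\mathbf 1^T.
$$
The first lemma shows that, whatever the switching, only the direction $p_k$ can fail to decay.

**Lemma 4.1.** Let $\mu=(1-\theta^{2m})^{1/(2m)}$. The following hold for every mode sequence.

(a) $\|\tilde B_{k,j}\|\le C\mu^{k-j}$ for $j\le k$.

(b) $\|M_kB_{k,j}\|\le C\mu^{k-j}$ for $j\le k$.

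(c) If $\ell$ consecutive steps include $m$ observable ones, then some observable step $t$ among them has $1-\alpha_t\ge\theta^\ell/m$.

(d) There are symmetric matrices $W_k$ with $C^{-1}I\le W_k\le CI$ and $B_k^TW_{k+1}B_k\le W_k$.

*Proof.* See Appendix A. ∎

Comparing the Kalman gain with a simpler gain is a standard way to bound covariances [2]. We use the gain $L_k$ that overwrites the two boundary estimates with their measurements, so that $I-L_kH_k=\Pi^T\Pi$ and $\|L_k\|=1$. We keep the remainder term of the comparison. Define
$$
X_k=\Pi P_k\Pi^T,\qquad G_k=(K_k-L_k)S_k(K_k-L_k)^T,\qquad \tau_k=\operatorname{tr}(W_kX_k).
$$
Expanding $(I-L_kH_k)P_k(I-L_kH_k)^T+L_kR_kL_k^T$ gives
$$
\Gamma_k+G_k=\Pi^TX_k\Pi+L_kR_kL_k^T. \tag{6}
$$
Together with $\Gamma_k^{-1}=P_k^{-1}+H_k^TR_k^{-1}H_k$ and $P_k\ge q_1I$, this yields
$$
\Gamma_k\ge C^{-1}I,\qquad H_{\rm b}\Gamma_kH_{\rm b}^T\le r_2I,\qquad \|P_{k+1}\|\le C\|\Gamma_k\|,\qquad C^{-1}\|\Gamma_k\|\le\tau_k\le C\|P_k\|. \tag{7}
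$$

**Lemma 4.2.** The following hold for every mode sequence.

(a) If $h\perp A_k\Pi^Tp_k$, then $h^TP_{k+1}h\le C\|h\|^2$. In particular, the second largest eigenvalue of $P_{k+1}$ is at most $C$.

(b) There is a constant $\sigma\in[1,C]$ such that $\Delta_k=\tau_k+\sigma-\tau_{k+1}$ satisfies
$$
1\le\Delta_k\le C\tau_k,\qquad \|G_k\|\le C\Delta_k.
$$
In particular $\tau_{k+1}\le\tau_k+\sigma$, and $\|\Gamma_k\|\le C(\|\Gamma_j\|+k-j)$ for $j\le k$.

(c) If the steps $k-\ell,\dots,k-1$ include $m$ observable ones, then $\|\Gamma_k\|\le C\theta^{-2\ell}$.

*Proof.* See Appendix B. ∎

We also need a dissipation inequality for the classical Lyapunov function of [1]. Put
$$
V_k=\zeta_k^TP_k^{-1}\zeta_k,\qquad \xi_k=P_k^{-1}\zeta_k,\qquad N_k=\nu_k^TS_k^{-1}\nu_k.
$$

**Lemma 4.3.** For all $k$ we have $\eta_k^T\Gamma_k^{-1}\eta_k\le2V_k+C\delta_k^2$ and
$$
V_{k+1}+\tfrac{q_1}2\|\xi_{k+1}\|^2+N_k\le V_k+C\delta_k^2. \tag{8}
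$$

*Proof.* See Appendix C. ∎

### B. Bounded error in unobservable modes

Let $w_k=(K_k-L_k)\nu_k$. Then (5) gives
$$
\eta_k=\Pi^T\Pi\zeta_k+L_kv_k+w_k+u_k. \tag{9}
$$
Condition (*iv*) enters the analysis only through the next lemma.

**Lemma 4.4.** For every mode sequence and all $j\le k$,
$$
\|\eta_k\|^2\le C\mu^{k-j}\|\zeta_j\|^2+C\sum_{t=j}^k\mu^{k-t}\big(\|w_t\|^2+\delta_t^2\big).
$$

*Proof.* See Appendix D. ∎

The following proposition is a pathwise counterpart of [7, Proposition 4.8], with exponential forgetting. Its bound on the gain follows the method of [7, Lemma 4.6].

**Proposition 4.5.** Assume (*i*)–(*iv*) and $H_k=H_{\rm b}$ for all $k$. If $[k_0,k_1)$ is an unobservable interval and $k_0\le k\le k_1$, then
$$
\|\eta_k\|^2\le C\|\Gamma_{k_0}\|\Big(\lambda^{k-k_0}\|\eta_{k_0}\|^2+\sum_{j=k_0}^k\lambda^{k-j}\delta_j^2\Big). \tag{10}
$$

*Proof.* The case $k=k_0$ follows from (7). Let $k_0<k\le k_1$ and write $H=H_{\rm b}$, so that $HA_{k-1}=H$.

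**Step 1: The boundary cells.** Put $\Upsilon_k=I-HK_k$ and $\Gamma_k^{\rm b}=H\Gamma_kH^T$. The Joseph form
$$
\Gamma_k=(I-K_kH)P_k(I-K_kH)^T+K_kR_kK_k^T
$$
and (7) give
$$
\Gamma_k^{\rm b}\ge\Upsilon_k(\Gamma^{\rm b}_{k-1}+q_1I)\Upsilon_k^T\ge(1+q_1/r_2)\Upsilon_k\Gamma_{k-1}^{\rm b}\Upsilon_k^T.
$$
Since $C^{-1}I\le\Gamma^{\rm b}_k\le r_2I$, it follows that $\|\Upsilon_k\cdots\Upsilon_{j+1}\|\le C\lambda^{k-j}$ for $k_0\le j<k$. By (5),
$$
H\eta_k=\Upsilon_kH(\eta_{k-1}+d_{k-1})+(I-\Upsilon_k)v_k+Hu_k,\qquad \nu_k=v_k-H(\eta_{k-1}+d_{k-1}).
$$
Iterating and applying the Cauchy–Schwarz inequality, we find that $\|\nu_k\|^2$ is at most $C$ times the expression in parentheses in (10).

**Step 2: The gain.** Put $\Xi_k=\Pi\Gamma_kH^T$. Since $\Gamma_kH^T=P_kH^T\Upsilon_k^T$,
$$
\Xi_k=\big(B_{k-1}\Xi_{k-1}+\Pi A_{k-1}H^T\Gamma^{\rm b}_{k-1}+\Pi Q_{k-1}H^T\big)\Upsilon_k^T.
$$
The last two terms in parentheses are bounded, $\|B_{k,j}\|\le\sqrt m$, and $\|\Xi_{k_0}\|^2\le r_2\|\Gamma_{k_0}\|$. Step 1 therefore gives $\|\Xi_k\|^2\le C\|\Gamma_{k_0}\|$. As $K_k=\Gamma_kH^TR_k^{-1}$, we obtain $\|w_k\|^2\le C\|\Gamma_{k_0}\|\|\nu_k\|^2$.

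Now apply Lemma 4.4 with $j=k_0+1$. Increasing $\lambda$ absorbs the convolution of the two geometric sequences, and (10) follows. ∎

### C. Bounded error under switches among observable and unobservable modes

#### 1) No residence time

**Theorem 4.6.** Assume (*i*)–(*iv*). For every mode sequence there are weights $g_k\ge1$, depending only on that sequence, on $P_0$ and on the matrices $H_j,Q_j,R_j$, such that for all $k\ge0$ and $\bar k\ge1$,
$$
\|\eta_k\|^2\le Cg_kE_k,\qquad\quad \frac1{\bar k}\sum_{k=0}^{\bar k-1}g_k\le C. \tag{11}
$$
The weights also satisfy $g_k\le C\sum_{j=0}^k\lambda^{k-j}\|P_j\|$.

*Proof.* **Step 1: Preliminary bounds.** Define $Z_0=0$ and
$$
Z_{k+1}=\mu Z_k+\|w_k\|^2+\delta_k^2. \tag{12}
$$
Lemma 4.4 with $j=0$ and (5) give
$$
\|\eta_k\|^2+\|\zeta_{k+1}\|^2\le CZ_{k+1}. \tag{13}
$$
By Lemma 4.2(b), there is a constant $C_1$ with
$$
\|w_k\|^2\le\|G_k\|N_k\le C\Delta_kN_k\le C_1\tau_kN_k. \tag{14}
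$$
Let $\gamma_1\ge\gamma_2$ be the two largest eigenvalues of $P_{k+1}$. Expanding in an eigenbasis gives $V_{k+1}\le\|\zeta_{k+1}\|^2/\gamma_1+\gamma_2\|\xi_{k+1}\|^2$. By (7) and Lemma 4.2, we have $\tau_{k+1}\le C\gamma_1$, $\tau_{k+1}\le C\tau_k$ and $\gamma_2\le C$. Hence
$$
\tau_{k+1}V_{k+1}\le C\big(Z_{k+1}+\tau_k\|\xi_{k+1}\|^2\big). \tag{15}
$$

**Step 2: A Lyapunov function that contracts in every mode.** Let $\beta=\mu/C_1$. For a constant $\tau_*\ge1$ to be chosen, put
$$
U_k=(\tau_k+\tau_*)V_k+\beta Z_k,\qquad D_k=\tfrac{q_1}2(\tau_k+\tau_*)\|\xi_{k+1}\|^2+\beta(\mu^{-1}-1)Z_{k+1}.
$$
Multiply (8) by $\tau_k+\tau_*$ and (12) by $\beta/\mu$, and add. By (14), the term $(\beta/\mu)\|w_k\|^2$ is absorbed by $\tau_kN_k$. Since $\tau_{k+1}\le\tau_k+\sigma$, we get
$$
U_{k+1}+D_k-\sigma V_{k+1}\le U_k+C(\tau_k+\tau_*)\delta_k^2. \tag{16}
$$
By (13) and the arithmetic-geometric mean inequality,
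$$
V_{k+1}\le\|\xi_{k+1}\|\,\|\zeta_{k+1}\|\le C_2\tau_*^{-1/2}D_k,
$$
where $C_2\ge1$ does not depend on $\tau_*$. Fix $\tau_*=(2\sigma C_2)^2$, so that $\sigma V_{k+1}\le D_k/2$. This bound and (15) also give $U_{k+1}\le CD_k$. Thus (16) implies
$$
U_{k+1}\le\lambda_0U_k+C\tau_k\delta_k^2
$$
for a constant $\lambda_0\in[\mu,1)$. We have $U_0\le C\tau_0\delta_0^2$, and (8) gives $N_k\le V_k+C\delta_k^2$. Therefore
$$
N_k\le\frac C{\tau_k}\sum_{j=0}^k\lambda_0^{k-j}\tau_j\delta_j^2. \tag{17}
$$

**Step 3: Replacing the covariance by its decrements.** Write $\Delta_{[j,k]}=\sum_{i=j}^k\Delta_i$. For $j\le k$ we have $\tau_j\le\tau_k+\Delta_{[j,k]}$. Since $\Delta_k\le C\tau_k$, it follows that $\Delta_k\tau_j/\tau_k\le C\Delta_{[j,k]}$. Combining (14), (17) and $\Delta_k\ge1$ gives
$$
\|w_k\|^2+\delta_k^2\le C\sum_{j=0}^k\lambda_0^{k-j}\Delta_{[j,k]}\delta_j^2.
$$
We substitute this into (12), and use $\mu\le\lambda_0$ and $\Delta_{[j,t]}\le\Delta_{[j,k]}$ for $t\le k$. This gives
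$$
Z_{k+1}\le C\sum_{j=0}^k(k-j+1)\lambda_0^{k-j}\Delta_{[j,k]}\delta_j^2.
$$
Put $\lambda=\lambda_0^{1/3}$ and $g_k=\sum_{i=0}^k\lambda^{k-i}\Delta_i$. Then $(k-j+1)\lambda^{k-j}\le C$ and $\lambda^{k-j}\Delta_{[j,k]}\le g_k$. So $Z_{k+1}\le Cg_kE_k$, and (13) gives the first bound in (11).

**Step 4: The weights.** The sum of the $\Delta_i$ telescopes, so
$$
\sum_{k<\bar k}g_k\le\frac1{1-\lambda}\sum_{i<\bar k}\Delta_i\le\frac{\tau_0+\sigma\bar k}{1-\lambda}\le C\bar k.
$$
The last assertion follows from $\Delta_j\le C\tau_j\le C\|P_j\|$. ∎

**Corollary 4.7.** Assume (*i*)–(*iv*), almost surely in part (b).

(a) If $\delta_k\le\delta$ for all $k$, then $\bar k^{-1}\sum_{k<\bar k}\|\eta_k\|^2\le C\delta^2$ for all $\bar k\ge1$.

(b) Let the state, the noise and the modes be random, with arbitrary dependence. Then for all $\bar k\ge1$,
$$
\frac1{\bar k}\sum_{k<\bar k}\big(\mathbb E\|\eta_k\|\big)^2\le C\Big(\varrho_{\rm m}^2+\hat c^2+\sup_k\mathbb E\|v_k\|^2+\mathbb E\|\zeta_0\|^2\Big).
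$$

(c) If no unobservable interval is longer than $T$, then $\|\eta_k\|^2\le C\theta^{-2m(T+1)}E_k$ for all $k$.

*Proof.* Part (a) is immediate from (11).

For (b), the Cauchy–Schwarz inequality gives $(\mathbb E\|\eta_k\|)^2\le C\,\mathbb E[g_k]\,\mathbb E[E_k]$. The last factor is bounded by the right side of (b), and the bound on $\sum_k g_k$ holds on every path.

For (c), any $m(T+1)$ consecutive steps include $m$ observable ones. Lemma 4.2(c), with Lemma 4.2(b) for the initial steps, gives $\|P_j\|\le C\theta^{-2m(T+1)}$ for all $j$. The same bound then holds for $g_k$. ∎

#### 2) A fixed residence time

Unobservable intervals of unbounded length also admit bounds at each instant, provided they are separated by a number of steps that depends only on the size of the section.

**Theorem 4.8.** Assume (*i*)–(*iv*) and $H_k=H_{\rm b}$ for all $k$. Suppose that consecutive unobservable intervals are separated by at least $n-2$ observable steps. Then $\eta_k^T\Gamma_k^{-1}\eta_k\le CE_k$ for all $k$, and
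$$
\|\eta_k\|^2\le\begin{cases}C(k_1-k_0)E_k&\text{if }k_1<k<k_1+n-2\text{ for an unobservable interval }[k_0,k_1),\\ CE_k&\text{otherwise.}\end{cases}
$$

*Proof.* **Step 1: The covariance.** Call $k$ *regular* if it lies in none of the sets $(k_0,k_1+m)$. If $k$ is regular, then either $k<m$ or the preceding $m$ steps are observable. In both cases $\|\Gamma_k\|\le C$ by Lemma 4.2. By hypothesis every $k_0$ is regular. Hence $\|\Gamma_k\|\le C(k_1-k_0)$ for $k_0\le k\le k_1+m$.

**Step 2: One unobservable interval.** Proposition 4.5 and Lemma 4.3 give
$$
\|\eta_k\|^2\le C\Big(\lambda^{k-k_0}V_{k_0}+\sum_{j=k_0}^k\lambda^{k-j}\delta_j^2\Big),\qquad k_0\le k\le k_1. \tag{18}
$$
Use $V_{k+1}\le C(\|\eta_k\|^2+\delta_k^2)$ on this range, and (8) for at most $m-1$ further steps. For a constant $C_3$ we obtain
$$
V_k\le C_3\lambda^{k-k_0}V_{k_0}+C\sum_{j=k_0}^{k-1}\lambda^{k-j}\delta_j^2,\qquad k_0<k\le k_1+m. \tag{19}
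$$

**Step 3: Concatenation.** Choose a constant $T_0\ge1$ with $C_3\lambda^{T_0/2}\le1$. Partition time into the blocks $[k_0,k_1+m)$ with $k_1-k_0\ge T_0$, and the remaining single steps.

At the end of a block, the coefficient of $V_{k_0}$ in (19) is at most $\lambda^{(k-k_0)/2}$. At a single step, Step 1 gives $\|P_{k+1}\|\le CT_0$. Since $V_{k+1}\le\|P_{k+1}\|\|\xi_{k+1}\|^2$, inequality (8) then gives $V_{k+1}\le\lambda'V_k+C\delta_k^2$ for a constant $\lambda'<1$.

Replace $\lambda$ by $\max\{\lambda^{1/2},\lambda'\}$. Every finite piece $[k,k')$ of the partition now satisfies
$$
V_{k'}\le\lambda^{k'-k}V_k+C\sum_{j=k}^{k'-1}\lambda^{k'-j}\delta_j^2.
$$
By induction, $V_k\le CE_k$ at the endpoints of the pieces. By (19), the same holds inside the blocks.

Lemma 4.3 now gives the first assertion, and hence $\|\eta_k\|^2\le C\|\Gamma_k\|E_k$. The second assertion follows from (18) when $k_0\le k\le k_1$, and from Step 1 at all other times. ∎

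**Remark 4.9.** With the other parameters fixed, $C$ and $(1-\lambda)^{-1}$ are $e^{O(n)}$, because they are bounded by a fixed number of arithmetic operations on $n$ and $\theta^{-n}$. The closed-form constants in [7, Corollary 4.2] are $e^{\Theta(n^2)}$. As in [7], the bounds contain $\varrho_{\rm m}$ while a shock is inside the section, so there they express stability rather than accuracy. This contribution to $E_k$ decays geometrically once the shock has left.

## V. Sharpness

### A. Overshoot after a long unobservable interval

In the next example the agent locates a shock near the upstream end, after which the section becomes observable and stays so.

**Proposition 5.1.** Let $n\ge4$ and $H_k=H_{\rm b}$, and fix matrices satisfying (*ii*). For every sufficiently large $T$ there is a run of the filter satisfying (*i*)–(*iv*) and $\delta_k\le\varrho_{\rm m}$, whose only unobservable interval is $[0,T)$, such that
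$$
\|\eta_{T+n-3}\|^2\ge C^{-1}T\varrho_{\rm m}^2.
$$

*Proof.* Use FC with $c=3$ for $T-t$ steps, then FC with $c=2$ for $t$ steps, and FF thereafter. The integer $t\le T/2$ is chosen below. Put $k_*=T+n-3$.

**Step 1: The hidden direction.** The vector $\hat p_k=A_{k-1}\cdots A_0e_3$ equals $e_3$ for $k\le T-t$, and $H_{\rm b}\hat p_k=0$ for $k<k_*$. The vector $\hat p=\hat p_{k_*}$ is a probability vector with first entry $0$ and last entry $\epsilon=a^{n-3}(1-b)^t$.

If $H_{\rm b}p=0$ and $P_k\ge s\,pp^T$, then $\Gamma_k\ge s\,pp^T$ by the Joseph form. Each of the first $T-t$ predictions adds at least $q_1e_3e_3^T$. Hence $P=P_{k_*}$ satisfies $P\ge\frac12q_1T\,\hat p\hat p^T$. Put $\|h\|_P^2=h^TPh$ and $\varsigma=\|\mathbf 1\|_P$. With Lemma 4.2(b), we get $\frac12q_1T\le\varsigma^2\le CT$.

**Step 2: The gain.** Both $e_1$ and $e_n-\epsilon\mathbf 1$ are orthogonal to $\hat p$. By Lemma 4.2(a) with $p_0=\Pi e_3$, their $P$-norms are at most a constant $C_4$. For large $T$ we can choose $t=O(\log T)$ so that
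$$
2C_4\le\epsilon\sqrt{q_1T/2}\le2C_4/(1-b).
$$
Then $2C_4\le\epsilon\varsigma\le C$. It follows that $\|S_{k_*}\|\le C$ and
$$
\mathbf 1^TPe_n\ge\epsilon\varsigma^2-C_4\varsigma\ge C_4\varsigma.
$$
Since $K_{k_*}S_{k_*}=PH_{\rm b}^T$, we conclude that $\|K_{k_*}\|\ge\sqrt T/C$.

**Step 3: The run.** Let $\rho_k=\varrho_{\rm c}\mathbf 1$, which is an equilibrium of every mode. Take $\zeta_0=0$, $u_k=0$ for all $k$, and $v_k=0$ for $k\ne k_*$. The estimate is exact before time $k_*$, so (*iv*) holds and $\eta_{k_*}=K_{k_*}v_{k_*}$. Choose $v_{k_*}$ of norm $\varrho_{\rm m}$ along a top right singular vector of $K_{k_*}$. ∎

Thus no residence time, however long, makes the weights in Theorem 4.6 bounded uniformly over all sequences. In Theorem 4.8, the factor $k_1-k_0$ has the right order, and the exceptional window cannot end earlier.

### B. Placement of the shock

**Example 5.2.** Let $\rho_k=(0,\dots,0,\rho^n)^T$ with $\varrho_{\rm c}<\rho^n<\varrho_{\rm m}$. This is an equilibrium of FC with $c=n$. Let $\zeta_0$, $u_k$ and $v_k$ vanish, and let the agent always use $c=n-1$. All innovations are zero, and $\rho^{n-1}_{k|k}=-kb(\varrho_{\rm m}-\rho^n)$. So without (*iv*) the error can grow linearly although $\delta_k$ is bounded.

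## VI. Conclusion and future work

Under (*i*)–(*iv*) and bounded noise, the time-averaged squared error of the DLKCF is bounded uniformly over all switching sequences. Bounds at each instant follow when the unobservable intervals have bounded length. With boundary sensors, they also follow when those intervals are $n-2$ steps apart, up to an overshoot whose order we determined.

We do not know whether the constants can be made polynomial in $n$. Sections with several shocks will need a further idea, since the covariance can then have several large eigenvalues.

## Appendix

### A. Proof of Lemma 4.1

We read column $l$ of $B_k$ as the law of one step of a walker in cell $l$. From a freeflow cell it moves right with probability $a$, and from a congested cell it moves left with probability $b$. Otherwise it stays. It is removed on reaching cell $1$ or $n$. Under $\tilde B_k$ it is also removed from the shock cell with probability $\theta$. Staying is always possible, and every possible history of $\ell$ steps has probability at least $\theta^\ell$.

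The cells reachable from a given cell form an interval that never shrinks. Suppose that at some step this interval contains no shock cell. Then its left end is congested or its right end is a freeflow cell, because a freeflow cell lies to the left of a congested one only when the shock cell is between them. So at such a step either the interval grows or removal is possible. Since there are $m$ interior cells, removal is possible at one of any $m$ such steps. This remains true if the walker is required to stay during all other steps.

*Part (a).* Under $\tilde B_k$, removal is also possible whenever the interval contains the shock cell. Hence the column sums of $\tilde B_{j+m,j}$ are at most $1-\theta^m\le\mu^m$.

*Part (c).* Let the window begin at time $j$, and start the walker with law $p_j$. Some cell has probability at least $1/m$. From that cell, removal is possible at some observable step $t$ of the window. The probability of removal at step $t$ is therefore at least $\theta^\ell/m$. It equals $\alpha_j\cdots\alpha_{t-1}(1-\alpha_t)$, which is at most $1-\alpha_t$.

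*Part (b).* We adapt the overlap argument for inhomogeneous Markov chains [12]. Treat removal as an additional state. We claim that after any $2m$ steps, the laws of walkers started in two interior cells both give probability at least $\theta^{2m}$ to some common state.

If $m$ of the steps are observable, the removal state will do. Otherwise at least $m$ steps are unobservable. At such a step, consider walkers at $l<l'$. If $c>l$, the first can move right. If $c\le l$, the second can move left. The other walker can stay, and both can stay at observable steps. So they can meet and remain together, which proves the claim.

Now let $f\perp p_k$ and put $f_j=B_{k,j}^Tf$. Then $f_j\perp p_j$, so zero lies between the smallest and the largest entry of $f_j$. Let $\operatorname{osc}f_j$ be the difference of these two entries. Then $\|f_j\|_\infty\le\operatorname{osc}f_j$, and assigning the value zero to the removal state does not change the oscillation.

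Each entry of $f_j$ is an expectation of $f_{j+2m}$ under the law of a walker. The claim therefore gives
$$
\operatorname{osc}f_j\le(1-\theta^{2m})\operatorname{osc}f_{j+2m}\qquad\text{for }j+2m\le k.
$$
Also $\|f_i\|_\infty\le\|f\|_\infty$ for all $i\le k$. Hence $\|f_j\|\le C\mu^{k-j}\|f\|$. For any $h$, the vector $f=M_k^Th$ is orthogonal to $p_k$, and (b) follows.

*Part (d).* For $x\in\mathbb R^m$ and $t\ge k$, put $x_t=B_{t,k}x$, $s_t=\mathbf 1^Tx_t$ and $y_t=M_tx_t$. Then
$$
x_t=s_tp_t+y_t,\qquad s_{t+1}=\alpha_ts_t+\mathbf 1^TB_ty_t.
$$
Since $M_iB_{i,t}p_t=0$, we have $y_i=M_iB_{i,t}y_t$, and (b) gives $\|y_i\|\le C\mu^{i-t}\|y_t\|$ for $i\ge t$. So $\vartheta_t=\sum_{i\ge t}\mathbf 1^TB_iy_i$ satisfies $|\vartheta_t|\le C_0\|y_t\|$ for a constant $C_0\ge1$. Define
$$
x^TW_kx=(s_k+\vartheta_k)^2+C_0^2\sum_{t\ge k}\|y_t\|^2.
$$
The upper bound on $W_k$ follows from the decay of $y_t$. The lower bound follows from $\|x\|\le|s_k+\vartheta_k|+2C_0\|y_k\|$. Finally,
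$$
s_{k+1}+\vartheta_{k+1}=\alpha_k(s_k+\vartheta_k)+(1-\alpha_k)\vartheta_k.
$$
By convexity, the square of this quantity is at most $(s_k+\vartheta_k)^2+C_0^2\|y_k\|^2$. This proves $B_k^TW_{k+1}B_k\le W_k$. ∎

### B. Proof of Lemma 4.2

Substituting (6) into (4) gives
$$
X_{k+1}+Y_k\le B_kX_kB_k^T+CI,\qquad Y_k=\Pi A_kG_kA_k^T\Pi^T\ge0. \tag{20}
$$

*Part (a).* By (20), $X_k\le C\sum_{j=0}^kB_{k,j}B_{k,j}^T$. Lemma 4.1(b) then gives $\|M_kX_kM_k^T\|\le C$. If $h\perp A_k\Pi^Tp_k$, then $f=\Pi A_k^Th$ is orthogonal to $p_k$, so $f=M_k^Tf$. By (4) and (6),
$$
h^TP_{k+1}h\le f^TX_kf+C\|h\|^2\le C\|h\|^2.
$$
The eigenvalue bound follows from the Courant–Fischer theorem.

*Part (b).* Take the trace of (20) against $W_{k+1}$ and use Lemma 4.1(d). For a constant $\sigma\ge1$,
$$
\tau_{k+1}+\operatorname{tr}(W_{k+1}Y_k)\le\tau_k+\sigma-1.
$$
Thus $\Delta_k\ge1+\|Y_k\|/C$. Also $\Delta_k\le\tau_k+\sigma\le C\tau_k$.

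It remains to bound $G_k=JJ^T$, where $J=(K_k-L_k)S_k^{1/2}$. By (6), $\|H_{\rm b}J\|^2\le r_2$. The matrix $B_k$ is tridiagonal, and in each pair of opposite off-diagonal entries at least one is zero. So $\det B_k$ is the product of the diagonal entries, which is at least $\theta^m$. Hence $\|B_k^{-1}\|\le(3/\theta)^m$. From
$$
B_k\Pi J=\Pi A_kJ-\Pi A_kH_{\rm b}^TH_{\rm b}J
$$
we obtain $\|J\|^2\le C(1+\|Y_k\|)\le C\Delta_k$. The growth bound on $\Gamma_k$ follows from (7) and $\tau_{i+1}\le\tau_i+\sigma$.

*Part (c).* Take the observable step $t$ given by Lemma 4.1(c). Put $\hat p=A_t\Pi^Tp_t$ and $h_{\rm b}=e_1+e_n$. In an observable mode the interior columns of $A_t$ sum to one. So $\hat p$ is a probability vector and $h_{\rm b}^T\hat p=1-\alpha_t$.

Any $h$ can therefore be written as $h'+\kappa h_{\rm b}$, with $h'\perp\hat p$ and $|\kappa|\le\|h\|/(1-\alpha_t)$. Part (a), (7) and $\Gamma_{t+1}\le P_{t+1}$ give
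$$
h^T\Gamma_{t+1}h\le2h'^TP_{t+1}h'+4r_2\kappa^2\le C\theta^{-2\ell}\|h\|^2.
$$
By (b), $\|\Gamma_k\|\le C(\theta^{-2\ell}+\ell)\le C\theta^{-2\ell}$. ∎

### C. Proof of Lemma 4.3

Let $\tilde\eta=\zeta_k+K_k\nu_k$. The linear map $(\zeta_k,v_k)\mapsto(\tilde\eta,\nu_k)$ is invertible, and it transforms $\operatorname{diag}(P_k,R_k)$ by congruence into $\operatorname{diag}(\Gamma_k,S_k)$. Hence
$$
\tilde\eta^T\Gamma_k^{-1}\tilde\eta+N_k=V_k+v_k^TR_k^{-1}v_k. \tag{21}
$$
The first assertion follows from $\eta_k=\tilde\eta+u_k$ and (7). For the second, write $\xi=\xi_{k+1}$ and $h=A_k^T\xi$. Then
$$
\begin{aligned}
V_{k+1}&=2\xi^T\zeta_{k+1}-\xi^TP_{k+1}\xi\\
&=\big(2h^T\tilde\eta-h^T\Gamma_kh\big)+\big(2\xi^T(A_ku_k+d_k)-\xi^TQ_k\xi\big)\\
&\le\tilde\eta^T\Gamma_k^{-1}\tilde\eta-\tfrac{q_1}2\|\xi\|^2+\tfrac2{q_1}\|A_ku_k+d_k\|^2.
\end{aligned}
$$
Combining this with (21) proves (8). ∎

### D. Proof of Lemma 4.4

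If step $k$ uses an interior shock cell $c$, we claim that
$$
|\zeta_{k+1}^c|\le a|\eta_k^{c-1}|+(1-\theta)|\eta_k^c|+b|\eta_k^{c+1}|+\varrho_{\rm m}+|d_k^c|. \tag{22}
$$
Under the first alternative in (*iv*) we have $|\eta^c_k|\le\varrho_{\rm m}$, and (22) follows from (5). Under the second, note that $-|\eta_k^l|\le\rho^l_{k|k}\le\varrho_{\rm m}+|\eta_k^l|$ for all $l$. The monotonicity of $\mathfrak g$ and (2) give
$$
-(1-a)|\eta_k^c|-a|\eta_k^{c-1}|\le\rho^c_{k+1|k}\le\varrho_{\rm m}+(1-b)|\eta^c_k|+b|\eta_k^{c+1}|.
$$
Since $\rho^c_{k+1}\in[0,\varrho_{\rm m}]$, (22) follows again.

Use (22) in the shock cell and (5) in the other interior cells, and then substitute (9). With absolute values taken entrywise,
$$
|\Pi\zeta_{k+1}|\le\tilde B_k|\Pi\zeta_k|+f_k,\qquad f_k\ge0,\qquad\|f_k\|\le C(\|w_k\|+\delta_k).
$$
The matrices $\tilde B_k$ are nonnegative, so this inequality can be iterated. Lemma 4.1(a) gives
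$$
\|\Pi\zeta_k\|\le C\mu^{k-j}\|\zeta_j\|+C\sum_{t=j}^{k-1}\mu^{k-t}(\|w_t\|+\delta_t).
$$
The lemma follows from (9) and the Cauchy–Schwarz inequality. ∎

## References

[1] J. Deyst and C. Price, "Conditions for asymptotic stability of the discrete minimum-variance linear estimator," *IEEE Trans. Autom. Control*, vol. 13, pp. 702–705, 1968.

[2] B. D. O. Anderson and J. B. Moore, "Detectability and stabilizability of time-varying discrete-time linear systems," *SIAM J. Control Optim.*, vol. 19, pp. 20–32, 1981.

[3] E. F. Costa and A. Astolfi, "Characterization of exponential divergence of the Kalman filter for time-varying systems," *Proc. IEEE Conf. Decision and Control*, 2010.

[4] J. B. Rawlings, T. Quah, and M. A. Müller, "On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective," arXiv:2609.18925, 2026.

[5] L. Muñoz, X. Sun, R. Horowitz, and L. Alvarez, "Piecewise-linearized cell transmission model and parameter calibration methodology," *Transp. Res. Rec.*, no. 1965, 2006.

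[6] C. F. Daganzo, "The cell transmission model, part II: Network traffic," *Transp. Res. B*, vol. 29, pp. 79–93, 1995.

[7] Y. Sun and D. B. Work, "Scaling the Kalman filter for large-scale traffic estimation," arXiv:1608.00917, 2016. Statement numbers refer to the arXiv version.

[8] R. Olfati-Saber, "Kalman-consensus filter: Optimality, stability, and performance," *Proc. IEEE Conf. Decision and Control*, 2009.

[9] Y. Sun and D. B. Work, "Error bounds for Kalman filters on traffic networks," *Netw. Heterog. Media*, vol. 13, 2018.

[10] S. C. Vishnoi, S. A. Nugroho, A. F. Taha, C. Claudel, and T. Banerjee, "Asymmetric cell transmission model-based, ramp-connected robust traffic density estimation under bounded disturbances," arXiv:2002.03530, 2020.

[11] V. de Heij, M. U. B. Niazi, S. Ahmed, and K. H. Johansson, "Distributed traffic state estimation in connected vehicle and roadside infrastructure networks," arXiv:2607.09874, 2026.

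[12] J. Hajnal, "Weak ergodicity in non-homogeneous Markov chains," *Proc. Cambridge Philos. Soc.*, vol. 54, pp. 233–246, 1958.
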